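\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bP}{\mathbf{\Pi}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Up}{Up}

\begin{document}

\title{Reading the Thinking Hierarchy off Mutual Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
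\maketitle

\begin{abstract}
Respondents who answer a question and also guess the answers of others reveal who can anticipate whom. Kong, Li, Zhang, Huang and Wu turn this information into a hierarchy of thinking types. Their main theorem says that two ranking algorithms compute a best fit of their model, and recover the hierarchy when the fit is exact. Its proof rests on a uniqueness theorem for a non-negative matrix factorization. Can we see the types in the data directly instead? We give 1) a short proof of the theorem, in which the types are read off the entrywise minimum of the answer-prediction distribution and its transpose; 2) a necessary and sufficient condition for the hierarchy to be recoverable among all hard clusterings. The best-fit statement for both algorithms, and recovery by the default algorithm, are proved with no further hypothesis. Recovery by the variant algorithm is false as originally stated, and its original proof uses an unstated positivity hypothesis. We prove it under a weaker hypothesis, and show that the variant can fail only on inputs where no algorithm can guarantee success.
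\end{abstract}

\section{Introduction}

The most popular answer to a hard question is often wrong, but people who avoid the popular mistake can usually name it. \citet{kong} build a model on this asymmetry. Each respondent has a thinking type, and can imitate her own type and lower types, but no higher type. We observe a matrix $\bM$, where $M_{a,g}$ is the probability that a respondent answers $a$ and predicts that others answer $g$. The goal is to recover the types and their order.

They propose a default algorithm, which orders the answers, and a variant, which orders clusters of answers. Their main theorem \cite[Theorem~2.9]{kong} makes two claims about each. The algorithm returns a model closest to $\bM$ in Frobenius norm (\emph{best fit}), and it finds the latent hierarchy if $\bM$ comes from the model (\emph{recovery}).

Most of their proof concerns recovery. It compares two factorizations of $\bM$ through a change of basis. For square factors, a count of non-zero entries shows that the change of basis is a permuted diagonal matrix. Rectangular factors are reduced to square ones by selecting columns, and the conclusion is carried back to the other columns by further matrix inversions.

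\paragraph{Key question} Is there a formula for the types in terms of $\bM$? With such a formula, uniqueness would need no separate argument.

\paragraph{Our approach} Between two different types, predictions run in at most one direction. Within one type, they are symmetric. So the entrywise minimum $\min(\bM,\bM^\top)$ erases everything between types and keeps everything within a type. Its non-zero rows, once normalized, are answer distributions of the types.

\begin{example}[Reading off the types]\label{eg:read}
Take the running example of \cite{kong}, with the answers listed in the order $4,3,6$. The higher type has answer distribution $(1,0,0)$ and the lower type has $(0,0.8,0.2)$. Its parameters give
\[
\bM=\begin{bmatrix}0.15&0.12&0.03\\0&0.448&0.112\\0&0.112&0.028\end{bmatrix},\qquad
\min(\bM,\bM^\top)=\begin{bmatrix}0.15&0&0\\0&0.448&0.112\\0&0.112&0.028\end{bmatrix}.
\]
Dividing each row on the right by its sum returns the two distributions.
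\end{example}

This observation replaces the whole uniqueness argument. It uses no inverse, rank or convex geometry, and the number of types need not be known. The best-fit claim is Bessel's identity. The complete proof is in Appendix~\ref{sec:proofs} and relies on no cited result.

The formula also shows where the original statement needs correction. It gives no information about a type that never predicts itself, and such types can be impossible to identify (Example~\ref{eg:counter}). The original proof excludes them through a positive-diagonal hypothesis, which appears in the claim in \cite[Appendix~C]{kong} but not in the theorem. We allow these types and determine exactly when they obstruct recovery.

\subsection{Related work}

\paragraph{Thinking hierarchy} The model, the algorithms and the theorem are due to \citet{kong}, and we know of no later proof of the theorem. Our Lemma~\ref{lem:bessel} is a form of their Lemma~2.8. Here we only replace their two trace expansions by the textbook computation with an orthonormal family. Their uniqueness statement, Proposition~2.7, also concerns types whose answers overlap. The main theorem does not need that generality, and we do not treat it.

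\paragraph{Non-negative tri-factorization} Orthogonal non-negative tri-factorizations were introduced by \citet{ding}. For symmetric matrices, \citet{paul} turn the least-squares problem into a maximization and prove uniqueness when the number of clusters equals the rank. \citet[Theorem~4.1]{saha} prove uniqueness for separable factors without symmetry, under the same rank condition, from the uniqueness of the extreme rays of a cone. This offers another route to recovery. However, a non-negative triangular matrix has full rank only if its diagonal is positive, so the rank condition is again the hypothesis of the original proof.

\paragraph{Ranked clusters and reciprocity} The idea that mutual ties form groups while one-way ties order the groups goes back to \citet{davis}; see also \citet{doreian}. The minimum of two opposite edge weights is the \emph{reciprocated weight} of \citet{squartini}. Neither idea is ours. Our contribution is to notice that in the present model the reciprocated weights give the factor itself, both its clusters and its entries, and to derive the theorem from this.

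\section{Recovering the Thinking Hierarchy}

Section~\ref{sec:model} recalls the model of \cite{kong}. Section~\ref{sec:nct} states the two identities that we use, and Section~\ref{sec:infer} states the theorem. Section~\ref{sec:twins}, which the proof of the theorem does not use, shows that its hypothesis is sharp.

\subsection{The model}\label{sec:model}

\paragraph{Answers and predictions} Let $A$ be a finite set of answers, and number the types from the most sophisticated to the least. Type $i$ draws its answer from a distribution $\bw_i$ on $A$, which is row $i$ of a matrix $\bW$. With probability $\Lambda_{i,j}$, a respondent has type $i$ and makes her prediction by an independent draw from $\bw_j$. Nobody imitates a higher type, so $\bL$ is upper-triangular. The answer-prediction distribution is $\bM=\bW^\top\bL\bW$.

\paragraph{The goal} An output $\bW^*$ \textbf{finds the thinking hierarchy} of $(\bW,\bL)$ if $\bW^*=\bP\bW$ for a permutation matrix $\bP$ such that $\bP\bL\bP^\top$ is upper-triangular. In words, it lists the true types in an order in which no type imitates an earlier one.

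\paragraph{Hard clusterings} Let $\cI$ be the set of non-negative matrices $\bW$, with columns indexed by $A$ and any number of rows, that have exactly one non-zero entry in each column and satisfy $\bW\bW^\top=\mathbf I$. These are the \emph{semi-orthogonal} matrices of \cite{kong}. The supports of the rows partition $A$ into \emph{clusters}. The $|A|\times|A|$ permutation matrices form a subset $\cP\subseteq\cI$.

Rows of matrices in $\cI$ have Euclidean length one, whereas distributions have sum one. The difference is harmless. For a positive diagonal matrix $\bD$, replacing $(\bW,\bL)$ by $(\bD\bW,\bD^{-1}\bL\bD^{-1})$ changes neither $\bM$ nor the positions of the zeros of $\bL$. We therefore use rows of length one for both the latent matrix and the output. Dividing each row by its sum gives the distributions back.

\subsection{Two identities for the factorization}\label{sec:nct}

From now on $\bM$ is any non-negative $|A|\times|A|$ matrix. An \emph{exact fit} of $\bM$ is a pair $(\bW,\bL)$ with $\bW\in\cI$, $\bL$ non-negative and upper-triangular, and $\bM=\bW^\top\bL\bW$. Write $t(a)$ for the index of the cluster containing $a$, and put $x_a=W_{t(a),a}>0$. Entry by entry, the factorization says
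\begin{equation}\label{eq:entry}
M_{a,g}=x_a\,\Lambda_{t(a),t(g)}\,x_g\qquad(a,g\in A).
\end{equation}

\begin{definition}[Twins]
Distinct answers $a,b$ are twins of $\bM$ if $M_{a,a}=M_{b,b}=0$ and there is $c>0$ such that $M_{b,g}=cM_{a,g}$ and $M_{g,b}=cM_{g,a}$ for all $g\in A$.
\end{definition}

If some exact fit has a positive diagonal in $\bL$, then $\bM$ has a positive diagonal by \eqref{eq:entry}, so there are no twins. Having no twins is a weaker condition: it also holds, for instance, when exactly one diagonal entry of $\bM$ is zero.

\begin{proposition}[Mutual predictions give the types]\label{prop:rows}
Every exact fit $(\bW,\bL)$ of $\bM$ satisfies
\begin{equation}\label{eq:min}
\min(M_{a,g},M_{g,a})=\frac{M_{a,a}}{x_a}\,W_{t(a),g}\qquad(a,g\in A).
\end{equation}
If $\bM$ has no twins, then the set of rows of $\bW$ is the same for all exact fits.
\end{proposition}

The second identity handles inexact fits. Let $\Up(\mathbf X)$ be the matrix $\mathbf X$ with its entries below the diagonal set to zero.

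\begin{lemma}[Bessel's identity]\label{lem:bessel}
Let $\bW\in\cI$ and $\bU=\Up(\bW\bM\bW^\top)$. For every upper-triangular $\bL$ of the same size as $\bU$,
\[
\|\bM-\bW^\top\bL\bW\|_F^2=\|\bM\|_F^2-\|\bU\|_F^2+\|\bL-\bU\|_F^2 .
\]
\end{lemma}

\subsection{Guarantees for the answer-ranking algorithms}\label{sec:infer}

\paragraph{The algorithms} Given $\cW\subseteq\cI$, the variant algorithm $AR^+(\bM,\cW)$ of \cite{kong} returns
\[
\bW^*\in\operatorname*{arg\,max}_{\bW\in\cW}\ \sum_{i\le j}(\bW\bM\bW^\top)_{i,j}^2
=\operatorname*{arg\,max}_{\bW\in\cW}\ \|\Up(\bW\bM\bW^\top)\|_F^2 .
\]
The default algorithm $AR(\bM)$ is the case $\cW=\cP$. The set $\cW$ may contain matrices with different numbers of rows, and may be all of $\cI$. Ties may be broken arbitrarily.

\begin{theorem}\label{thm}
Let $\bM$ be non-negative and $\cW\subseteq\cI$. Let $\bW^*$ be any output of $AR^+(\bM,\cW)$, and let $\bL^*=\Up(\bW^*\bM\bW^{*\top})$.
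\begin{enumerate}[label=(\alph*)]
\item The pair $(\bW^*,\bL^*)$ minimizes $\|\bM-\bW^\top\bL\bW\|_F^2$ over all $\bW\in\cW$ and all non-negative upper-triangular $\bL$.
\end{enumerate}
Suppose further that $\bM$ has an exact fit $(\bW_0,\bL_0)$ with $\bW_0\in\cW$.
\begin{enumerate}[label=(\alph*),start=2]
\item If $\cW=\cP$, then $\bW^*$ finds the thinking hierarchy of $(\bW_0,\bL_0)$. The same holds for every $\cW$ if $\bM$ has no twins, and in particular if $\bL_0$ has a positive diagonal.
\item For every $\cW$, with or without twins, if $\bW^*$ does not find this hierarchy, then $(\bW^*,\bL^*)$ is another exact fit of $\bM$, and no output finds the hierarchies of both fits.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are \cite[Theorem~2.9]{kong}, with the implicit hypothesis removed for the default algorithm and weakened for the variant. Part (c) covers all remaining inputs: whenever some algorithm can guarantee recovery from $\bM$ and $\cW$, the variant does. Thus the original statement is proved for every pair $(\bM,\cW)$ for which it is true.

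\subsection{Twins prevent recovery}\label{sec:twins}

Some hypothesis is needed for the variant, even if the number of types is known and, as in \cite{kong}, every answer has positive probability.

\begin{example}[Two hierarchies with the same data]\label{eg:counter}
Let $A=\{1,2,3,4\}$. In one population, three types answer uniformly on $\{1,2\}$, $\{3\}$, $\{4\}$ and have probabilities $\frac12,\frac14,\frac14$. In another, three types answer uniformly on $\{1\}$, $\{2,3\}$, $\{4\}$ and have probabilities $\frac14,\frac12,\frac14$. In both, everybody imitates the last type, so $\bL$ is upper-triangular. Both give $M_{a,4}=\frac14$ for all $a$, and zero elsewhere. Their types differ, so no output is correct for both.
\end{example}

Here any two of the answers $1,2,3$ are twins. Every pair of twins causes such an ambiguity.

\begin{proposition}[Sharpness]\label{prop:sharp}
If $\bM$ has an exact fit and $a,b$ are twins, then $\bM$ has an exact fit in which $a,b$ share a cluster and another in which they do not.
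\end{proposition}

Hence, for $\cW=\cI$, the hierarchy can be recovered from an exactly fitting $\bM$ if and only if $\bM$ has no twins.

\section{Discussion}

When $\bM$ has an exact fit and no twins, the proof gives a procedure that needs no search over orders or partitions. We read off the types as in Proposition~\ref{prop:rows}, draw an edge from the cluster of $a$ to the cluster of $g$ whenever they differ and $M_{a,g}>0$, and sort the clusters topologically. This takes $O(|A|^2)$ arithmetic operations. The procedure relies on exact zeros, which survey data will seldom have. For such data the guarantee is Theorem~\ref{thm}(a). It would be useful to know how well a thresholded version of $\min(\bM,\bM^\top)$ clusters the answers in the studies of \cite{kong}.

\appendix

\section{Proofs}\label{sec:proofs}

The first three proofs make up the entire proof of the main theorem.

\begin{proof}[Proof of Proposition~\ref{prop:rows}]
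If $t(g)\ne t(a)$, then one of $\Lambda_{t(a),t(g)}$ and $\Lambda_{t(g),t(a)}$ lies below the diagonal, so both sides of \eqref{eq:min} are zero. If $t(g)=t(a)$, then by \eqref{eq:entry} both sides equal $x_a\Lambda_{t(a),t(a)}x_g$.

Now suppose there are no twins, and fix $a\in A$. If $M_{a,a}>0$, then by \eqref{eq:min} the row $\bw_{t(a)}$ is row $a$ of $\min(\bM,\bM^\top)$, scaled to length one. If $M_{a,a}=0$, then by \eqref{eq:entry} any other answer $b$ in the cluster of $a$ would be its twin, with $c=x_b/x_a$. So $\bw_{t(a)}$ is the indicator vector of $\{a\}$. In both cases $\bM$ determines $\bw_{t(a)}$, and every row of $\bW$ is $\bw_{t(a)}$ for some $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
The rows $\bw_i$ are orthonormal, so the matrices $\bE_{ij}=\bw_i^\top\bw_j$ are orthonormal in the Frobenius inner product. We have $\bW^\top\bL\bW=\sum_{i\le j}\Lambda_{i,j}\bE_{ij}$, and $\langle\bM,\bE_{ij}\rangle=\bw_i\bM\bw_j^\top=U_{i,j}$ for $i\le j$. Hence
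\[
\|\bM-\bW^\top\bL\bW\|_F^2
=\|\bM\|_F^2+\sum_{i\le j}\bigl(\Lambda_{i,j}^2-2\Lambda_{i,j}U_{i,j}\bigr)
=\|\bM\|_F^2-\|\bU\|_F^2+\|\bL-\bU\|_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemma~\ref{lem:bessel}, the best $\bL$ for a given $\bW$ is $\bU=\Up(\bW\bM\bW^\top)$, which is non-negative because $\bW$ and $\bM$ are. The error is then $\|\bM\|_F^2-\|\bU\|_F^2$, and $\bW^*$ maximizes $\|\bU\|_F^2$. This proves (a).

In (b) and (c) the least error is zero, so $(\bW^*,\bL^*)$ is an exact fit. Suppose that $\bW^*$ and $\bW_0$ have the same set of rows. This is automatic if $\cW=\cP$, and follows from Proposition~\ref{prop:rows} if there are no twins. Then $\bW^*=\bP\bW_0$ for a permutation matrix $\bP$, and substituting each of the two fits for $\bM$ gives
\[
\bP\bL_0\bP^\top=\bW^*\bM\bW^{*\top}=\bL^*.
\]
This matrix is upper-triangular, so $\bW^*$ finds the hierarchy, which proves (b). It also shows that $\bW^*$ can fail only if the two fits have different sets of rows. In that case no matrix is a row permutation of both $\bW^*$ and $\bW_0$, which proves (c).
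\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Start from an exact fit, written as in \eqref{eq:entry}. It suffices to change whether $a$ and $b$ share a cluster while keeping \eqref{eq:entry} valid and $\bL$ non-negative and upper-triangular. We can then delete any empty cluster, with its row and column of $\bL$, and rescale as in Section~\ref{sec:model}.

Suppose $t(a)=t(b)=i$. Then $\Lambda_{i,i}=M_{a,a}/x_a^2=0$. Insert a copy of index $i$ directly after $i$, duplicating both the row and the column of $\bL$, and move $b$ to the new cluster with the same weight $x_b$. No product in \eqref{eq:entry} changes. Every entry below the diagonal of the new matrix is a copy of $\Lambda_{i,i}$ or of an entry below the diagonal of $\bL$, so it is zero.

Suppose $t(a)\ne t(b)$, and let $c$ be the constant in the definition of twins. Keep $\bL$, and move $b$ to the cluster of $a$ with the new weight $cx_a$. For $g\ne b$, the right side of \eqref{eq:entry} becomes $cM_{a,g}=M_{b,g}$ at position $(b,g)$, and $cM_{g,a}=M_{g,b}$ at position $(g,b)$. At position $(b,b)$ it becomes $c^2M_{a,a}=0=M_{b,b}$. All other positions are unchanged.
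\end{proof}

\end{document}
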